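# Sharp Noise Thresholds and Barrier Parameter Updates for an Interior-Point Algorithm with Noisy Function and Derivative Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interior-point algorithm of Curtis, Dezfulian, and Wächter for inequality-constrained optimization with bounded noise is analyzed with no change to its iteration. Its existing guarantee concerns one barrier subproblem and a threshold that does not vanish with the noise. It is shown that the exact worst-case order of the threshold is $\mathcal E=\epsilon_f+\epsilon_c+\epsilon_g^2+\epsilon_J^2$, where $\epsilon_f,\epsilon_c$ bound the errors in function values and $\epsilon_g,\epsilon_J$ those in derivatives. The bound comes with an iteration count, is uniform over barrier parameters above a multiple of $\mathcal E$, and assumes neither bounded slacks nor uniformly full rank. For generic problems it holds at all late iterates. With a classical barrier update, the algorithm is shown to find strictly feasible approximate KKT points of the original problem. For sufficiently large Hessian approximations and linearly independent constraint gradients, their KKT error is linear in all four noise levels.

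## 1 Introduction

Line-search methods can tolerate bounded, nonvanishing errors if the Armijo condition is relaxed by a multiple of the error in the function values [1]. Relaxations of this type have been analyzed for equality constraints [3, 16, 18], bound constraints [8], exact penalty formulations [12], and, recently, sequential quadratic programming with inequality constraints [15].

A typical result says that the iterates return to a region where a stationarity measure is small. In [16, Theorem 3.11], the *squared* projected gradient is bounded by a multiple of $\epsilon_f+\epsilon_c+\epsilon_g+\epsilon_J$. The optimality analysis in [15] assumes bounded subproblem multipliers and uses an error estimate of the same order for a quadratic model reduction [15, Lemma 3.14]. Estimates of this order control the gradient of the Lagrangian only up to the square root of each noise level.

For interior-point methods with noisy nonlinear constraints, the closest work is that of Curtis, Dezfulian, and Wächter [6], whose algorithm builds on [7, 8]. Their Theorem 1 states that, for a fixed barrier parameter $\mu$, some iterate has a noiseless model reduction $\Delta\bar m_k$ below a threshold. As they point out, the threshold contains a term that remains when the noise vanishes. They assume bounded slacks, Jacobian singular values bounded away from zero, and a perturbation condition on certain projections. They leave open what can be guaranteed for the original problem as $\mu$ decreases.

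### 1.1 Contributions

We prove the following for the iteration of [6]. Items 1–3 assume a uniform Mangasarian–Fromovitz condition that is weaker than the rank assumption in [6].

1. For $C\mathcal E\le t\le\mu$, the algorithm reaches a strictly feasible point with $\Delta\bar m_k\le t$ within $C/t$ iterations, where $C$ does not depend on $\mu$. If the objective is bounded above, all but $C(1+K\mathcal E)/t$ of the first $K$ iterates are such points (Theorem 1). The order of each term in $\mathcal E$ is sharp.
2. For fixed $\mu$, bounded iterates, small noise, and almost every linear perturbation of the objective, $\Delta\bar m_k=O(\mathcal E)$ at *every* sufficiently late iterate (Theorem 2).
3. If $\mu$ is halved whenever a computable test holds, the original problem is solved to an accuracy determined by the noise (Theorem 3). This answers the question left open in [6]. If the Hessian approximations dominate the curvature, a KKT error of order $r$ is reached in $O(r^{-2})$ iterations for every $r$ above a multiple of $\epsilon_f+\epsilon_g+\epsilon_J+\epsilon_c^{2/3}$. Under linear independence, $\epsilon_c^{2/3}$ becomes $\epsilon_c$.
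4. With no constraint qualification, the algorithm reaches an approximate Fritz John or infeasible stationary point, with an error that vanishes with the noise (Theorem 4).

To our knowledge, earlier analyses of relaxed line searches with noisy constraints do not get below the square root of the noise in function values, as item 3 does. For unconstrained problems it is known that safe fixed steps avoid this term [2]. The difficulty here is that constraint noise also enters the search direction and the slack reset.

Several tools are borrowed. The estimates for the normal step, the merit parameter, and the slacks adapt arguments from [5, 6, 7]. The barrier update is that of Fiacco and McCormick [10]; noiseless iteration bounds for other barrier methods appear in [11, 13, 17]. Controlling late iterates through near-critical values follows [4, 19]. Using a Lagrangian as a potential, with multiplier changes bounded by primal steps, is familiar from nonconvex ADMM [14].

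### 1.2 Notation

We keep the notation of [6]. A bar marks a noiseless quantity, $\|\cdot\|$ is the 2-norm, $e$ is the vector of ones, $s^{(i)}$ is a component of $s$, and $S=\operatorname{diag}(s)$. For $d=(d^x,d^s)\in\mathbb R^n\times\mathbb R^q$, put
$$\|d\|_\mu^2:=\|d^x\|^2+\mu\|d^s\|^2 .$$
Barrier parameters lie in $(0,1]$, so $\|d\|_\mu\le\|d\|$.

A *constant* is a positive number that depends only on $q$, the starting point, the algorithm parameters other than $\mu$, and the bounds in our assumptions other than the noise levels. The letter $C$ denotes a constant that may change between occurrences, and $a\lesssim b$ means $a\le Cb$.

### 1.3 Outline

Sections 2 and 3 state the problem and the algorithms. Section 4 contains the analysis, Section 5 gives examples showing sharpness, and Section 6 concludes. Appendix A treats problems without a constraint qualification.

## 2 Problem Description

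Consider
$$\min_{x\in\mathbb R^n}\ \bar f_0(x)\quad\text{s.t.}\quad \bar c_I(x)\le0, \tag{1}$$
where $\bar c_I:\mathbb R^n\to\mathbb R^q$. Let $\bar g_0=\nabla\bar f_0$, and let $\bar J_I$ be the Jacobian of $\bar c_I$. The following is [6, Assumption 2.1], with trial points included and noise levels at most one.

**Assumption 2.1.** *The iterates and trial points lie in an open convex set $\mathcal X$. On $\mathcal X$ one has $\bar f_0\ge f_{\inf}$, $\|\bar c_I\|\le c_{\sup}$, $\|\bar g_0\|\le g_{\sup}$, and $\|\bar J_I\|\le J_{\sup}$, and $\bar g_0,\bar J_I$ are Lipschitz continuous with constants $L_g,L_J>0$. The algorithm evaluates functions $f_0,c_I,g_0,J_I$ that satisfy*
$$|f_0-\bar f_0|\le\epsilon_f,\quad\|c_I-\bar c_I\|\le\epsilon_c,\quad\|g_0-\bar g_0\|\le\epsilon_g,\quad\|J_I-\bar J_I\|\le\epsilon_J$$
*on $\mathcal X$, where $\epsilon_f,\epsilon_c,\epsilon_g,\epsilon_J\in(0,1]$.*

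The noisy functions need not be continuous. Throughout,
$$\mathcal E:=\epsilon_f+\epsilon_c+\epsilon_g^2+\epsilon_J^2 .$$
With $z=(x,s)$ and $s>0$, the barrier subproblem is
$$\min_z\ \bar f(z):=\bar f_0(x)-\mu\sum_{i=1}^q\log s^{(i)}\quad\text{s.t.}\quad\bar c(z):=\bar c_I(x)+s=0. \tag{2}$$
Its scaled derivatives are $\bar g(z)=(\bar g_0(x),-\mu e)$ and $\bar J(z)=[\bar J_I(x)\ \ S]$. The noisy versions are $f,c,g,J$. We write $c_k=c(z_k)$, $\bar c_k=\bar c(z_k)$, and so on.

## 3 Algorithm Description

The parameters are $\tau_{\rm init},\omega,\zeta>0$ and $\sigma,\delta_\tau,\eta_s,\eta_\phi\in(0,1)$. The starting point $z_{\rm init}$ satisfies $s_{\rm init}>0$ and $c(z_{\rm init})\ge0$. The merit function is $\phi(z,\tau)=\tau f(z)+\|c(z)\|$.

**Algorithm 1** (from [6]; fixed $\mu$). Unless stated otherwise, $(z_0,\tau_{-1})=(z_{\rm init},\tau_{\rm init})$. For $k=0,1,\dots$:

1. Let $v_k$ solve
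$$\min_{v\in\operatorname{range}(J_k^T)}\|c_k+J_kv\|^2\quad\text{s.t.}\quad\|v\|\le\omega\|J_k^Tc_k\|, \tag{3}$$
and put $\rho_k=\|c_k\|-\|c_k+J_kv_k\|$.
2. Choose $W_k=\operatorname{diag}(H_k,\Sigma_k)$, with $H_k$ symmetric and $\Sigma_k$ diagonal and positive definite. Solve
$$W_kd_k+J_k^Ty_{k+1}=-g_k,\qquad J_kd_k=J_kv_k, \tag{4}$$
and put $u_k=d_k-v_k$.
3. Put
$$\tau_k^{\rm trial}=\frac{(1-\sigma)\rho_k}{g_k^Td_k+\frac12u_k^TW_ku_k}$$
if the denominator is positive, and $\tau_k^{\rm trial}=\infty$ otherwise. Set $\tau_k=\tau_{k-1}$ if $\tau_{k-1}\le\tau_k^{\rm trial}$, and $\tau_k=\min\{(1-\delta_\tau)\tau_{k-1},\tau_k^{\rm trial}\}$ otherwise. This ensures
$$\Delta m_k:=-\tau_kg_k^Td_k+\rho_k\ge\tfrac12\tau_ku_k^TW_ku_k+\sigma\rho_k. \tag{5}$$
4. Let $\alpha_k^{\max}$ be the largest $\alpha\in(0,1]$ with $\alpha d_k^s\ge-\eta_se$. Put $\hat d_k=(d_k^x,S_kd_k^s)$ and $\varepsilon_k=\tau_k\epsilon_f+\epsilon_c$. Let $\alpha_k$ be the first of $\alpha_k^{\max},\frac12\alpha_k^{\max},\dots$ that satisfies
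$$\phi(z_k+\alpha\hat d_k,\tau_k)\le\phi(z_k,\tau_k)-\eta_\phi\alpha\Delta m_k+(2+\zeta)\varepsilon_k. \tag{6}$$
5. Set $x_{k+1}=x_k+\alpha_kd_k^x$ and $s_{k+1}=\max\{s_k+\alpha_kS_kd_k^s,\,-c_I(x_{k+1})\}$.

The termination tests of [6] can hold only when $c_k=0$ and $d_k=0$. The steps above then leave the iterate fixed, so we omit the tests.

Applying steps 1–3 to noiseless data, along the same $z_k$ and $W_k$, defines $\bar v_k,\bar u_k,\bar d_k$ and $\bar\tau_k\le\tau_{\rm init}$. The stationarity measure of [6] is
$$\Delta\bar m_k:=-\bar\tau_k\bar g_k^T\bar d_k+\|\bar c_k\|-\|\bar c_k+\bar J_k\bar v_k\| .$$

To decide when to decrease $\mu$, we use a test with tolerance $r$ that involves only computed quantities:
$$\|g_0(x_k)+J_I(x_k)^Ty_{k+1}\|\le r,\qquad\|S_ky_{k+1}-\mu e\|\le\tfrac12\mu,\qquad c_I(x_k)\le-\tfrac12s_k. \tag{7}$$

**Algorithm 2** (decreasing $\mu$). Choose $\mu_0\in(0,1]$ and $p\in\{\frac12,1\}$. In stage $j=0,1,\dots$, run Algorithm 1 with $\mu=\mu_j:=2^{-j}\mu_0$ until (7) holds after step 2 with $r=r_j:=\mu_j^p$. Record $(x_k,y_{k+1})$, and start the next stage from $(z_k,\tau_{k-1})$.

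## 4 Analysis of Algorithms 1 and 2

### 4.1 Discussion of Aims of Convergence Analysis

The proof in [6] compares the noisy and noiseless steps and merit parameters. Comparing the steps requires rank assumptions, and comparing the merit parameters produces the term that does not vanish.

We instead measure progress by the computed step, and pass to noiseless quantities only where that step is small. At such points $y_{k+1}$ is positive. Since $c_k$ is nonnegative too, a lower bound on $\|J_k^Tw\|$ is needed only for $w\ge0$. Section 4.3 carries this out. Going below the square root of $\epsilon_f+\epsilon_c$ requires a second potential function, which is built in Section 4.4.

### 4.2 Assumptions and Well-Posedness

**Assumption 4.1.** *There are $\sigma_W,\kappa_W>0$ such that, in every iteration, $\|H_k\|\le\kappa_W$, $\|\Sigma_k\|\le\kappa_W\mu$, and $u^TW_ku\ge\sigma_W\|u\|_\mu^2$ for all $u\in\operatorname{null}(J_k)\cup\operatorname{null}(\bar J_k)$.*

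For fixed $\mu$, this is equivalent to [6, Assumption 4.1]. If the $H_k$ are bounded and uniformly positive definite, it holds uniformly in $\mu$ for the primal choice $\Sigma_k=\mu I$ and for primal-dual choices safeguarded as in [20].

Assumptions 2.1 and 4.1 are in force from now on. Under them the iteration is well defined, $s_k>0$, $c_k\ge0$, and the slack reset in step 5 does not increase $\phi$ [6, Lemma 4.1 and Remark 3.1]. Also $|u^TW_kv|\le\kappa_W\|u\|_\mu\|v\|_\mu$ for all $u,v$, and (4) gives
$$\|g_0(x_k)+J_I(x_k)^Ty_{k+1}\|\le\kappa_W\|d_k^x\|,\qquad\|S_ky_{k+1}-\mu e\|\le\kappa_W\sqrt\mu\,\|d_k\|_\mu. \tag{8}$$

**Assumption 4.2.** *There is $\gamma\in(0,1]$ such that, in every iteration, $\|J_k^Tw\|\ge\gamma\|w\|$ for all $w\ge0$.*

In [6, Assumption 4.3] this inequality is required for all $w$, from some iteration on; one may take that iterate as the starting point. Assumption 4.2 also follows from a condition on the noiseless problem, namely the extended Mangasarian–Fromovitz constraint qualification.

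**Lemma 4.1.** *Suppose the iterates lie in a compact set $\mathcal X_0\subset\mathcal X$. Suppose that at no $x\in\mathcal X_0$ is there a nonzero $w\ge0$, supported on $\{i:\bar c_I^{(i)}(x)\ge0\}$, with $\bar J_I(x)^Tw=0$. Then Assumption 4.2 holds whenever $\epsilon_c+\epsilon_J$ is sufficiently small, with $\gamma$ independent of $\mu$ and the noise. The statement remains true if "$w\ge0$" is dropped from both hypothesis and conclusion.*

*Proof.* The continuous function $\|\bar J_I(x)^Tw\|+\|\operatorname{diag}(\max\{-\bar c_I(x),0\})w\|$ has a minimum $m>0$ over $x\in\mathcal X_0$ and the unit vectors $w$ in question. Since $s_k\ge\max\{-c_I(x_k),0\}$, such vectors satisfy $\sqrt2\|J_k^Tw\|\ge m-\epsilon_c-\epsilon_J$. ∎

We next define a potential function that controls the slacks. Let $\mu_0$ be the first barrier parameter used, and fix a constant
$$A\ge\tau_{\rm init}\Big(\bar f_0(x_{\rm init})-f_{\inf}+\mu_0\sum_i|\log s_{\rm init}^{(i)}|\Big)+\|\bar c(z_{\rm init})\|+1.$$
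Fix a constant $s_{\sup}\ge c_{\sup}+2$ such that $M-\tau_{\rm init}q\log M>A+c_{\sup}$ for all $M\ge s_{\sup}$. Define $\psi_{\sup}:=A+\tau_{\rm init}q\log s_{\sup}$ and
$$\psi(z,\tau,\mu):=\tau\Big(\bar f_0(x)-f_{\inf}+\mu\sum_i\log\frac{s_{\sup}}{s^{(i)}}\Big)+\|\bar c(z)\|,\qquad\psi_k:=\psi(z_k,\tau_{k-1},\mu).$$
Up to a term independent of $z$, this is the noiseless merit function. By construction, $\psi(z_{\rm init},\tau_{\rm init},\mu_0)\le\psi_{\sup}-1$.

**Lemma 4.2.** *Let $x\in\mathcal X$ and $\tau\in(0,\tau_{\rm init}]$. If $\psi(z,\tau,\mu)\le\psi_{\sup}$, then $\|s\|\le s_{\sup}$. If $\|s\|\le s_{\sup}$, then $\psi(z,\tau,\mu)$ is nonnegative and nondecreasing in $\tau$ and $\mu$.*

*Proof.* If $M=\|s\|>s_{\sup}$, then $\psi\ge-\tau_{\rm init}q\log(M/s_{\sup})+M-c_{\sup}>\psi_{\sup}$. If $\|s\|\le s_{\sup}$, every logarithm in $\psi$ is nonnegative. ∎

### 4.3 Convergence Analysis, Fixed Barrier Parameter

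The next three lemmas do not use Assumption 4.2. In them, $\gamma\in(0,1]$ is arbitrary and *constants do not depend on $\gamma$*. Call iteration $k$ *regular* if $\|s_j\|\le s_{\sup}$ and $\|J_j^Tc_j\|\ge\gamma\|c_j\|$ for all $j\le k$. Our measure of progress is
$$R_k:=\|d_k\|_\mu^2+\gamma\|c_k\| .$$

**Lemma 4.3.** *There is a constant $\xi_1\le\tau_{\rm init}$ such that, if $\tau_{-1}\ge\xi_1\gamma$ and iteration $k$ is regular, then*
$$\tau_k\ge\xi_1\gamma,\qquad\rho_k\gtrsim\gamma^2\|c_k\|,\qquad\Delta m_k\gtrsim\gamma R_k .$$

*Proof.* The norms of $g_k,c_k,J_k,v_k$ are bounded by constants. For $a=\min\{\omega,\|J_k\|^{-2}\}$, the vector $-aJ_k^Tc_k$ is feasible for (3). Hence
$$2\|c_k\|\rho_k\ge\|c_k\|^2-\|c_k+J_kv_k\|^2\ge a\|J_k^Tc_k\|^2 .$$
With $\|v_k\|\le\omega\|J_k^Tc_k\|$ and regularity, this gives
$$\rho_k\gtrsim\max\{\|v_k\|^2,\ \gamma\|v_k\|,\ \gamma^2\|c_k\|\}, \tag{9}$$
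which is trivial if $c_k=0$. Multiplying the first equation of (4) by $u_k^T$ gives $g_k^Tu_k=-u_k^TW_k(u_k+v_k)$. Therefore
$$g_k^Td_k+\tfrac12u_k^TW_ku_k=g_k^Tv_k-u_k^TW_kv_k-\tfrac12u_k^TW_ku_k\le\|g_k\|\|v_k\|+\frac{\kappa_W^2}{2\sigma_W}\|v_k\|^2\lesssim\|v_k\| .$$
By (9), $\tau_k^{\rm trial}\gtrsim\gamma$, and the same holds in all earlier iterations. Whenever the merit parameter is decreased, its new value is at least $1-\delta_\tau$ times the trial value. This proves the first claim. The other two follow from (5), (9), and $\|d_k\|_\mu^2\le2\|u_k\|_\mu^2+2\|v_k\|^2$. ∎

Call the start of a run *admissible* if $s_0>0$, $c(z_0)\ge0$, $\tau_{-1}\in[\xi_1\gamma,\tau_{\rm init}]$, and $\psi_0\le\psi_{\sup}-\mu$. The start $(z_{\rm init},\tau_{\rm init})$ is admissible. All remaining lemmas concern runs with admissible starts.

**Lemma 4.4.** *There are constants $\xi_2,\xi_3,\xi_4$ such that the following hold in every regular iteration.*

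*(a) If $\gamma^2R_k\ge\xi_2(\epsilon_g+\epsilon_J)^2$, then $\alpha_k\gtrsim\gamma\min\{1,\sqrt{\mu/R_k}\}$.*

*(b) One has*
$$\psi_{k+1}\le\psi_k-\xi_3\gamma^2\min\{R_k,\mu\}+\xi_4\mathcal E. \tag{10}$$

*Proof.* By convexity, $\|c_k+\alpha J_kd_k\|\le\|c_k\|-\alpha\rho_k$ for $\alpha\in[0,1]$. Taylor's theorem for $\bar c_I$ then gives, for $\alpha\le\alpha_k^{\max}$,
$$\|c(z_k+\alpha\hat d_k)\|\le\|c_k\|-\alpha\rho_k+2\epsilon_c+\alpha\epsilon_J\|d_k^x\|+\tfrac12L_J\alpha^2\|d_k^x\|^2. \tag{11}$$

For (a), let $\alpha\le\min\{\eta_s,\frac12\}\min\{1,\sqrt{\mu/R_k}\}$. Then $\alpha\|d_k^s\|\le\min\{\eta_s,\frac12\}$, so $\alpha\le\alpha_k^{\max}$. Since $a-\log(1+a)\le a^2$ for $|a|\le\frac12$,
$$f(z_k+\alpha\hat d_k)\le f(z_k)+\alpha g_k^Td_k+2\epsilon_f+\alpha\epsilon_g\|d_k^x\|+\tfrac12L_g\alpha^2\|d_k^x\|^2+\mu\alpha^2\|d_k^s\|^2 .$$
Combining this with (11),
$$\phi(z_k+\alpha\hat d_k,\tau_k)-\phi(z_k,\tau_k)\le-\alpha\Delta m_k+2\varepsilon_k+C\alpha\big((\epsilon_g+\epsilon_J)\sqrt{R_k}+\alpha R_k\big).$$
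By Lemma 4.3, the last term is at most $(1-\eta_\phi)\alpha\Delta m_k$ if $\xi_2$ is a large constant and $\alpha/\gamma$ is below a small constant. Thus (6) holds for all $\alpha$ up to a constant multiple of $\gamma\min\{1,\sqrt{\mu/R_k}\}$. Backtracking loses at most a factor of two, which proves (a).

For (b), the noisy and noiseless merit functions differ by at most $\varepsilon_k$. So (6), the slack reset, and Lemma 4.2 give
$$\psi_{k+1}\le\psi_k-\eta_\phi\alpha_k\Delta m_k+(4+\zeta)\varepsilon_k .$$
If the hypothesis of (a) holds, then $\alpha_k\Delta m_k\gtrsim\gamma^2\min\{R_k,\mu\}$. Otherwise $\gamma^2R_k\lesssim\mathcal E$, and (10) follows from $\Delta m_k\ge0$ for $\xi_4$ large enough. ∎

**Lemma 4.5.** *Let $2\xi_4\mathcal E/(\xi_3\gamma^2)\le t\le\mu$. Then there is a first index $k$ with $R_k\le t$ or $\|J_k^Tc_k\|<\gamma\|c_k\|$, and $k\lesssim1/(\gamma^2t)$. Moreover, $\psi_j\le\psi_0$ and $\|s_j\|\le s_{\sup}$ for all $j\le k$.*

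*Proof.* Suppose no index below $K$ has either property. By induction, using (10) and Lemma 4.2, these iterations are regular, and
$$\|s_j\|\le s_{\sup},\qquad0\le\psi_j\le\psi_0-\tfrac12\xi_3\gamma^2tj\qquad\text{for all } j\le K .$$
Hence $K\le2\psi_{\sup}/(\xi_3\gamma^2t)$. ∎

For the rest of Section 4, Assumption 4.2 holds and constants may depend on its $\gamma$. Put
$$y_{\sup}:=\frac{g_{\sup}+\sqrt q+3}{\gamma},\qquad\theta_0:=\min\Big\{\frac1{16\kappa_W^2},\frac{\gamma}{4y_{\sup}}\Big\}.$$
The next two lemmas turn noisy information into statements about the noiseless problem.

**Lemma 4.6.** *If the first two conditions in (7) hold with $r\le1$, then $y_{k+1}>0$, $\|y_{k+1}\|\le y_{\sup}$, and $s_k\ge\mu e/(2y_{\sup})$. If the third holds as well, then*
$$\begin{gathered}\|\bar g_0(x_k)+\bar J_I(x_k)^Ty_{k+1}\|\le r+\epsilon_g+y_{\sup}\epsilon_J,\\ \bar c_I(x_k)\le\Big(\epsilon_c-\frac{\mu}{4y_{\sup}}\Big)e,\qquad\|Y_{k+1}\bar c_I(x_k)\|_\infty\le\tfrac32\mu+y_{\sup}\epsilon_c.\end{gathered} \tag{12}$$

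*Proof.* The entries of $S_ky_{k+1}$ lie in $[\frac12\mu,\frac32\mu]$, so $y_{k+1}>0$. Assumption 4.2 gives
$$\gamma\|y_{k+1}\|\le\|J_I(x_k)^Ty_{k+1}\|+\|S_ky_{k+1}\|\le(g_{\sup}+2)+(\sqrt q+1).$$
The bound on $s_k$ follows. For (12), use the error bounds and $-s_k\le c_I(x_k)\le-\frac12s_k$. ∎

**Lemma 4.7.** *If $R_k\le\theta_0\mu$, then $\|S_ky_{k+1}-\mu e\|\le\frac14\mu$, the test (7) holds with $r=\kappa_W\|d_k^x\|\le\sqrt\mu$, and $\Delta\bar m_k\lesssim R_k+\mathcal E$.*

*Proof.* The first claim and the first two conditions in (7) follow from (8). By Lemma 4.6, $\|c_k\|\le\mu/(4y_{\sup})\le\frac12\min_is_k^{(i)}$, which gives the third condition. Also $\|c_k\|\le1$, so $\|s_k\|\le c_{\sup}+2$ and $\|\bar v_k\|\lesssim\|\bar c_k\|\le2$.

Put $\varrho=\kappa_W\|d_k\|_\mu+\epsilon_g+y_{\sup}\epsilon_J$. Since $\bar J_k\bar u_k=0$, we may insert the *noisy* multiplier and use (4):
$$|\bar g_k^T\bar u_k|=|(\bar g_k+\bar J_k^Ty_{k+1})^T\bar u_k|\le\varrho\|\bar u_k\|_\mu .$$
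The noiseless version of (4) gives $\sigma_W\|\bar u_k\|_\mu^2\le-\bar g_k^T\bar u_k-\bar u_k^TW_k\bar v_k$. Hence $\|\bar u_k\|_\mu\lesssim\varrho+\|\bar c_k\|$, and
$$\Delta\bar m_k\le\tau_{\rm init}\big(\varrho\|\bar u_k\|_\mu+\|\bar g_k\|\|\bar v_k\|\big)+\|\bar c_k\|\lesssim\varrho^2+\|\bar c_k\|\lesssim R_k+\mathcal E .\qquad∎$$

We can now prove the first main result. Call iteration $k$ *$t$-accurate* if
$$\begin{gathered}\Delta\bar m_k\le t,\qquad\|\bar g_0(x_k)+\bar J_I(x_k)^Ty_{k+1}\|\le\sqrt t,\\ \bar c_I(x_k)<0,\qquad y_{k+1}>0,\qquad\|Y_{k+1}\bar c_I(x_k)\|_\infty\le2\mu .\end{gathered}$$

**Theorem 1.** *Suppose Assumptions 2.1, 4.1, and 4.2 hold. There is a constant $C$ such that Algorithm 1 has the following properties whenever $C\mathcal E\le t\le\mu\le1$.*

*(a) Some iteration $k\le C/t$ is $t$-accurate.*

*(b) If $\bar f_0(x_k)\le f_{\sup}$ for all $k$, then $\{s_k\}$ is bounded. In this case, or if a bound on $\{s_k\}$ is assumed, at most $C(1+K\mathcal E)/t$ of the first $K$ iterations fail to be $t$-accurate, for every $K$. Here $C$ also depends on $f_{\sup}$ or on the assumed bound.*

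*Proof.* By Lemmas 4.6 and 4.7, there is a constant $\theta_1\le\theta_0$ such that, for $C$ large enough and $C\mathcal E\le t\le\mu$,
$$R_k\le\theta_1t\quad\Longrightarrow\quad\text{iteration $k$ is $t$-accurate}. \tag{13}$$
Since $c_k\ge0$, Assumption 4.2 excludes the second alternative in Lemma 4.5. Applying that lemma with $\theta_1t$ proves (a).

For (b), suppose $\bar f_0(x_k)\le f_{\sup}$, and take $A\ge\tau_{\rm init}(f_{\sup}-f_{\inf}+2qy_{\sup})+3$. This is possible because $y_{\sup}$ does not depend on $A$. We show by induction that $\psi_k\le\psi_{\sup}$, so that every iteration is regular.

If $R_k>\theta_0\mu$, then (10) gives $\psi_{k+1}\le\psi_k$ for $C$ large. Otherwise $s_k\ge\mu e/(2y_{\sup})$ and $\|\bar c_k\|\le2$. Since $\mu\log(2y_{\sup}/\mu)\le2y_{\sup}$, we then have $\psi_k\le\psi_{\sup}-1$, and (10) gives $\psi_{k+1}\le\psi_k+\xi_4\mathcal E\le\psi_{\sup}$.

If instead a bound on $\{s_k\}$ is assumed, take $s_{\sup}$ at least that large. In either case, summing (10) yields
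$$\xi_3\gamma^2\sum_{k<K}\min\{R_k,\mu\}\le\psi_{\sup}+\xi_4K\mathcal E .$$
By (13), each iteration that is not $t$-accurate contributes at least $\theta_1t$ to the sum. ∎

Two comparisons with [6, Theorem 1] are in order.

- The threshold $C\mathcal E$ vanishes with the noise for every initial merit parameter. No counterpart of [6, Assumption 4.4] is used, and part (a) needs no assumption on the slacks.
- The experiments in [6] take $\epsilon_f=\epsilon_c=\epsilon$ and $\epsilon_g=\epsilon_J=\sqrt\epsilon$. Theorem 1 then gives a Lagrangian gradient of order $\sqrt\epsilon$, the size of the gradient error itself. A bound on its square that is linear in all noise levels would give only $\epsilon^{1/4}$.

The exceptional iterations in part (b) can occur infinitely often (Example 3). They disappear under a mild condition on the barrier function
$$B(x):=\bar f_0(x)-\mu\sum_i\log(-\bar c_I^{(i)}(x)),\qquad x\in\Omega:=\{x\in\mathcal X:\bar c_I(x)<0\}.$$

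**Theorem 2.** *Fix $\mu$. Suppose Assumptions 2.1, 4.1, and 4.2 hold and the iterates lie in a fixed compact set $\mathcal X_0\subset\mathcal X$. Let $\vartheta\in(0,1]$, and suppose each stationary point $x_*$ of $B$ has a neighborhood on which, for some $\kappa$,*
$$|B(x)-B(x_*)|\le\kappa\|\nabla B(x)\|^{2\vartheta}. \tag{14}$$
*Then there is $C_\mu$, independent of the noise, such that for sufficiently small $\mathcal E$ every sufficiently late iteration is $C_\mu\mathcal E^\vartheta$-accurate.*

*Condition (14) holds with $\vartheta=1$ for the objective $\bar f_0(x)+a^Tx$, for almost every $a\in\mathbb R^n$.*

*Proof.* In this proof, constants may also depend on $\mu$, $B$, and $\mathcal X_0$. By the proof of Theorem 1(b), all iterations are regular. Each decrease multiplies the merit parameter by at most $1-\delta_\tau$, so it eventually equals some $\tau\in[\xi_1\gamma,\tau_{\rm init}]$.

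Let $\mathcal K=\{x\in\mathcal X_0:\bar c_I(x)\le-\mu e/(8y_{\sup})\}$. An inequality of the form (14) holds trivially near each nonstationary point. By compactness, there is therefore a finite set $\mathcal V$ with $\operatorname{dist}(B(x),\mathcal V)\lesssim\|\nabla B(x)\|^{2\vartheta}$ on $\mathcal K$.

Let $\mathcal G=\{k:R_k\le2\xi_4\mathcal E/(\xi_3\gamma^2)\}$. For small $\mathcal E$ and $k\notin\mathcal G$, (10) gives $\psi_{k+1}\le\psi_k-\xi_4\mathcal E$. Hence $\mathcal G$ is infinite.

For $k\in\mathcal G$, Lemmas 4.6 and 4.7 give $x_k\in\mathcal K$, and $\|s_k+\bar c_I(x_k)\|\lesssim\mathcal E$. Thus $|\bar f(z_k)-B(x_k)|\lesssim\mathcal E$. By (8), the vector with entries $-\mu/\bar c_I^{(i)}(x_k)$ is within $C\sqrt{\mathcal E}$ of $y_{k+1}$, and so $\|\nabla B(x_k)\|\lesssim\sqrt{\mathcal E}$. For large $k\in\mathcal G$, it follows that $\psi_k$ is within $\delta:=C\mathcal E^\vartheta$ of a point $V_k$ of the finite set
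$$\tau(\mathcal V-f_{\inf}+q\mu\log s_{\sup}).$$
We may assume $\delta\ge\xi_4\mathcal E$. For small $\mathcal E$, distinct points of this set are more than $3\delta$ apart.

If $k<k'$ are consecutive large elements of $\mathcal G$, then $\psi_{k'}\le\psi_j\le\psi_k+\delta$ for $k<j\le k'$. Thus $V_{k'}\le V_k+3\delta$, which forces $V_{k'}\le V_k$. So $V_k$ eventually equals some $V$, and $\psi_j\in[V-\delta,V+2\delta]$ for all large $j$. Now (10) gives $\xi_3\gamma^2\min\{R_j,\mu\}\le4\delta$, and (13) proves the first claim.

For the second claim, note that $\nabla B$ is locally Lipschitz on $\Omega$. Let $N$ be the set where it is not differentiable or has a singular derivative. By Rademacher's theorem and the area formula [9], $\nabla B(N)$ has measure zero. Let $-a\notin\nabla B(N)$, and let $x_*$ be stationary for $B_a(x)=B(x)+a^Tx$. Then $x_*\notin N$, so near $x_*$ we have $\|\nabla B_a(x)\|\ge m\|x-x_*\|$ for some $m>0$. Since $|B_a(x)-B_a(x_*)|=O(\|x-x_*\|^2)$, (14) holds with $\vartheta=1$. ∎

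### 4.4 Convergence Analysis, Decreasing Barrier Parameter

The terms $\epsilon_f+\epsilon_c$ in $\mathcal E$ cannot be reduced in general, because (6) accepts steps that overshoot (Example 2). For our strongest result we exclude overshooting through the choice of $W_k$.

**Assumption 4.3.** *In every iteration, $H_k\succeq\beta I$ and $\Sigma_k\succeq\mu I$, where $\beta:=L_g+L_Jy_{\sup}$.*

Since $y_{\sup}$ does not depend on $\kappa_W$, the choice $W_k=\operatorname{diag}(\beta I,\mu I)$ satisfies both Assumptions 4.1 and 4.3.

Let $\nu_J\in[0,1]$ be such that $\|J_k^Tw\|\ge\nu_J\|w\|$ for all $w\in\mathbb R^q$ in every iteration. The value $\nu_J=0$ is always allowed, and Lemma 4.1 supplies a positive value under linear independence. Constants do not depend on $\nu_J$. Put
$$\nu:=\max\{\nu_J,\sqrt\mu\}.$$

Inequality (10) loses $\xi_4\mathcal E$ in every iteration. The next lemma shows that, over a stretch of small steps, a loss of this order is incurred only once.

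**Lemma 4.8.** *Suppose Assumption 4.3 also holds. There are constants $\Theta\le\theta_0$, $\xi_5$, and $\xi_6$ with the following property. Let $a\le b$, let iteration $b$ be regular, let $\epsilon_c\le\Theta\mu$, and suppose that*
$$R_k\le\Theta\mu\quad\text{and}\quad\epsilon_g+\epsilon_J+\epsilon_c/\nu\le\Theta\|d_k^x\|\qquad\text{for }a\le k\le b. \tag{15}$$
*Then*
$$\psi_{b+1}\le\psi_a+\xi_5(R_a+R_b+\mathcal E)-\xi_6\sum_{k=a}^b\|d_k^x\|^2 .$$

*Proof.* The constants below do not depend on $\Theta$, which is decreased finitely many times. Lemmas 4.6 and 4.7 apply at each $k\in[a,b]$. In particular, the entries of $S_ky_{k+1}$ lie in $[\frac34\mu,\frac54\mu]$.

*Step 1: the slack update.* For small $\Theta$, (15) and Lemma 4.4(a) give $\alpha_k\gtrsim1$. By (4), the slack before the reset is
$$s_k^+:=s_k+\alpha_kS_kd_k^s=s_k+\Lambda_k(\mu Y_{k+1}^{-1}e-s_k),\qquad\Lambda_k:=\alpha_k\Sigma_k^{-1}S_kY_{k+1}.$$
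By $\mu I\preceq\Sigma_k\preceq\kappa_W\mu I$ and Lemma 4.3, there is a constant $\lambda\le\frac12$ such that $\lambda I\preceq\Lambda_k\preceq\frac54I$ and $\alpha_k\rho_k\ge\lambda\|c_k\|$. In particular, $\|I-\Lambda_k\|\le1-\lambda$.

Put $c_k^+=c_I(x_{k+1})+s_k^+$ and $\delta_k=\epsilon_c+\|d_k^x\|^2$. By (11) and $\epsilon_J\le\|d_k^x\|$,
$$\|c_k^+\|\le(1-\lambda)\|c_k\|+C\delta_k .$$
The reset gives $c_{k+1}=\max\{c_k^+,0\}$ and $s_{k+1}-s_k^+=\max\{-c_k^+,0\}$. Both vectors have norm at most $\|c_k^+\|$.

*Step 2: slacks without resets.* For the analysis only, define
$$\tilde s_a=s_a,\qquad\tilde s_{k+1}=\tilde s_k+\Lambda_k(\mu Y_{k+1}^{-1}e-\tilde s_k).$$
Let $w_k=\|\tilde s_k-s_k\|+2\|c_k\|/\lambda$. Then $w_a\lesssim R_a$, and Step 1 gives
$$w_{k+1}\le(1-\lambda)\|\tilde s_k-s_k\|+(1+2/\lambda)\|c_k^+\|\le(1-\tfrac\lambda2)w_k+C\delta_k. \tag{16}$$
The hypotheses imply $\delta_k\le2\Theta\mu$ and $\delta_k\le2\sqrt\Theta\,\nu\|d_k^x\|$. The first of these bounds gives $w_k\lesssim\Theta\mu$ on $[a,b]$.

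By convexity of the square, (16) implies $w_{k+1}^2\le(1-\frac\lambda2)w_k^2+C\delta_k^2$. Hence $\sum_{k=a}^bw_k^2\lesssim w_a^2+\sum_{k=a}^b\delta_k^2$. The residual $\tilde c_k:=\bar c_I(x_k)+\tilde s_k$ has norm at most $\epsilon_c+w_k$. Since $R_a\le\mu\le\nu^2$, we conclude that
$$\nu^{-2}\sum_{k=a}^b\|\tilde c_k\|^2\lesssim R_a+\Theta\sum_{k=a}^b\|d_k^x\|^2. \tag{17}$$

Define $\chi_k=\mu^{-1}Y_{k+1}\tilde s_k-e$. For small $\Theta$, we have $\|\chi_k\|\le\frac14+y_{\sup}w_k/\mu\le\frac12$, so $\tilde s_k>0$. The definition of $\tilde s_{k+1}$ gives
$$\mu^{-1}Y_{k+1}\tilde s_{k+1}-e=(I-\Lambda_k)\chi_k. \tag{18}$$
Put $E_k=(\|d_k^x\|^2+\mu\|\chi_k\|^2)^{1/2}$.

*Step 3: descent for fixed multipliers.* Let $\ell(x,y)=\bar f_0(x)+y^T\bar c_I(x)$ and $h(t)=t-\log(1+t)$. For $y>0$, the Lagrangian of (2) is
$$\mathcal L(x,s,y):=\bar f(z)+y^T\bar c(z)=\ell(x,y)+\mu\sum_ih\big(s^{(i)}y^{(i)}/\mu-1\big)+\mu\sum_i\big(1+\log(y^{(i)}/\mu)\big).$$
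The gradient of $\ell(\cdot,y_{k+1})$ is $\beta$-Lipschitz. By (4) and (15), at $x_k$ it is within $y_{\sup}\Theta\|d_k^x\|$ of $-H_kd_k^x$. Therefore
$$\ell(x_{k+1},y_{k+1})-\ell(x_k,y_{k+1})\le-\alpha_k(\tfrac12\beta-y_{\sup}\Theta)\|d_k^x\|^2 .$$

For $|t|\le\frac12$ one has $\frac13t^2\le h(t)\le t^2$. Moreover, $h((1-l)t)\le(1-\lambda)h(t)$ for all $l\in[\lambda,\frac54]$. For $l\le1$ this follows from convexity, and for $l>1$ from $h((1-l)t)\le t^2/16\le\frac3{16}h(t)$.

Put $\mathcal L_k=\mathcal L(x_k,\tilde s_k,y_{k+1})$. For small $\Theta$, these facts and (18) give a constant $\xi\le\frac13$ with
$$\mathcal L(x_{k+1},\tilde s_{k+1},y_{k+1})\le\mathcal L_k-\xi E_k^2. \tag{19}$$

*Step 4: the change in the multipliers.* Let $a\le k<b$ and $\Delta y=y_{k+2}-y_{k+1}$. By (18),
$$\tilde S_{k+1}\Delta y=\mu\big(\chi_{k+1}-(I-\Lambda_k)\chi_k\big).$$
Comparing products with $y_{k+2}$ shows that $s_{k+1}\le3\tilde s_{k+1}$. Hence
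$$\|S_{k+1}\Delta y\|\le3\sqrt\mu\,(E_k+E_{k+1}).$$
Since $s_{k+1}\ge\mu e/(2y_{\sup})$, this gives $\sqrt\mu\|\Delta y\|\lesssim E_k+E_{k+1}$. Next, by (8) at $k$ and $k+1$, Lipschitz continuity, and (15),
$$\|J_I(x_{k+1})^T\Delta y\|\le\kappa_W\|d_{k+1}^x\|+(\kappa_W+\beta)\|d_k^x\|+2(\epsilon_g+y_{\sup}\epsilon_J)\lesssim E_k+E_{k+1}.$$
So $\nu_J\|\Delta y\|\le\|J_{k+1}^T\Delta y\|\lesssim E_k+E_{k+1}$ as well. As $\mathcal L$ is affine in $y$, (19) yields
$$\mathcal L_{k+1}\le\mathcal L_k-\xi E_k^2+C\nu^{-1}(E_k+E_{k+1})\|\tilde c_{k+1}\|. \tag{20}$$

*Step 5: summation.* At the first index,
$$\mathcal L_a=\bar f(z_a)+y_{a+1}^T\bar c_a\le\bar f(z_a)+C(R_a+\epsilon_c).$$
At the last index, the bounds on $h$, (8), and $\|d_b^x\|^2\le R_b$ give
$$\bar f(z_b)=\mathcal L(x_b,s_b,y_{b+1})-y_{b+1}^T\bar c_b\le\mathcal L_b-\tfrac13E_b^2+C(R_b+\epsilon_c).$$
Sum (20) over $a\le k<b$, apply Young's inequality to the products, and use (17). This gives
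$$\bar f(z_b)-\bar f(z_a)\le C(R_a+R_b+\epsilon_c)-(\tfrac12\xi-C\Theta)\sum_{k=a}^bE_k^2 .$$
Choose $\Theta$ so that $C\Theta\le\frac14\xi$. By Lemma 4.2,
$$\psi_b\le\psi(z_b,\tau_{a-1},\mu)\le\psi_a+\tau_{a-1}\big(\bar f(z_b)-\bar f(z_a)\big)+\|\bar c_b\| .$$
The result follows from $\xi_1\gamma\le\tau_{a-1}\le\tau_{\rm init}$ and $\psi_{b+1}\le\psi_b+\xi_4\mathcal E$. ∎

The iterates may enter and leave the region (15) many times. The next proof shows that each exit decreases $\psi$ by enough to cover the loss from the preceding visit.

**Lemma 4.9.** *Suppose Assumption 4.3 also holds. There is a constant $C$ such that, if*
$$C\mathcal E\le\mu\quad\text{and}\quad C(\epsilon_g+\epsilon_J+\epsilon_c/\nu)\le r\le\sqrt\mu,$$
*then (7) holds at some $k\le C/r^2$. The first such iteration is regular and has $\psi_k\le\psi_0+\frac12\mu$.*

*Proof.* Put $\xi_7=\xi_3\gamma^2$ and $\theta=\min\{\Theta,\ \xi_7\Theta/(12\xi_5),\ 1/(6\xi_5)\}$. Take $C\ge\kappa_W/\Theta$ so large that $\mathcal E\le\theta\mu\min\{1,\xi_7/(2\xi_4)\}$.

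Suppose iterations $0,\dots,K-1$ are regular and fail (7). Call such an index *far* if $R_k>\Theta\mu$, and *close* if $R_k\le\theta\mu$. Consider each maximal interval of indices below $K$ that contains no far index and at least one close index. Let $a$ and $b$ be its first and last close indices, and call $[a,b]$ a *block*.

Within a block, Lemma 4.7 and the failure of (7) give $\|d_k^x\|>r/\kappa_W$. Hence (15) holds, and Lemma 4.8 gives
$$\psi_{b+1}-\psi_a\le3\xi_5\theta\mu-\xi_6\kappa_W^{-2}(b-a+1)r^2 .$$
An index outside all blocks is not close, so by (10) it decreases $\psi$ by at least $\frac12\xi_7\theta\mu$. A far index decreases $\psi$ by at least $\frac12\xi_7\Theta\mu$.

There is a far index between any two consecutive blocks, and half of its decrease covers the term $3\xi_5\theta\mu$ of the earlier block. For the last block, that term is at most $\frac12\mu$. Since $r^2\le\mu$, there is a constant $\xi_8$ with
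$$\psi_K\le\psi_0+\tfrac12\mu-\xi_8Kr^2 .$$
In particular, $\psi_K\le\psi_{\sup}$, so iteration $K$ is regular and $\psi_K\ge0$. By induction, the estimate holds up to the first iteration that passes (7). It forces $K\le\psi_{\sup}/(\xi_8r^2)$. ∎

We now obtain the guarantee for problem (1).

**Theorem 3.** *Suppose Assumptions 2.1, 4.1, and 4.2 hold throughout Algorithm 2. Every recorded pair has $y_{k+1}>0$ and $\|y_{k+1}\|\le y_{\sup}$, and satisfies (12) with $(\mu,r)=(\mu_j,r_j)$. For a sufficiently large constant $C$, define $\mu_*$ as follows.*

*(a) If $p=\frac12$, let $\mu_*=C\mathcal E$.*

*(b) If $p=1$ and Assumption 4.3 holds, let*
$$\mu_*=C\big(\epsilon_f+\epsilon_g+\epsilon_J+\min\{\epsilon_c^{2/3},\ \epsilon_c/\nu_J\}\big),$$
*where $\epsilon_c/0=\infty$.*

*In either case, each stage with $\mu_j\ge\mu_*$ is completed within $C/r_j^2$ iterations, counted from the start of Algorithm 2. Its recorded pair $(x,y)$ satisfies*
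$$\bar c_I(x)<0,\qquad y>0,\qquad\|\bar g_0(x)+\bar J_I(x)^Ty\|\le2r_j,\qquad\|Y\bar c_I(x)\|_\infty\le2\mu_j. \tag{21}$$

*Proof.* The first statement is Lemma 4.6. Suppose stage $j$ has an admissible start and $\mu_j\ge\mu_*$.

In case (a), apply Lemma 4.5 with $t=\theta_0\mu_j$. By Lemma 4.7, the test holds no later than the first index with $R_k\le t$.

In case (b), apply Lemma 4.9 with $r=\mu_j$. Its hypotheses hold for $C$ large, because $\mu_j\ge C\epsilon_c^{2/3}$ implies $\epsilon_c/\sqrt{\mu_j}\le C^{-3/2}\mu_j$, and both terms in the minimum are at least $\epsilon_c$.

In both cases the stage ends at a regular iteration $k\lesssim r_j^{-2}$ with $\psi_k\le\psi_0+\frac12\mu_j\le\psi_{\sup}-\mu_{j+1}$. By Lemmas 4.2 and 4.3, $(z_k,\tau_{k-1})$ is an admissible start for $\mu_{j+1}$. Induction and $\sum_{i\le j}r_i^{-2}\le2r_j^{-2}$ give the iteration bound. Finally, (21) follows from (12) for $C$ large. ∎

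The theorem has the following consequences.

- Algorithm 2 does not need to know $\mu_*$. If $\mu_0\ge\mu_*$, it completes a stage with $\mu_j<2\mu_*$. By (12), any later recorded pair has residuals of at most the same order. If $\mu_j\to0$, the limiting stationarity, feasibility, and complementarity errors are at most $\epsilon_g+y_{\sup}\epsilon_J$, $\epsilon_c$, and $y_{\sup}\epsilon_c$, respectively.
- If all four noise levels equal $\epsilon$, the KKT error reached is $O(\epsilon^{1/2})$ in case (a). In case (b) it is $O(\epsilon^{2/3})$, and $O(\epsilon)$ under linear independence.

## 5 Examples

In all examples, $q=1$, $H_k=I$, and $\Sigma_k=\mu$. Assumptions 2.1, 4.1, and 4.2 hold with $\gamma=1$ and with bounds independent of the noise. The set $\mathcal X$ is a large bounded box, except in Example 3, where it is $\mathbb R$. Evaluations are exact unless stated otherwise. The normal steps vanish, so $\tau_k=\tau:=\tau_{\rm init}$.

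**Example 1 (the terms $\epsilon_g^2+\epsilon_J^2$).** Let $\bar f_0=-x^{(1)}+\epsilon_gx^{(2)}$ and $\bar c_I=x^{(1)}+\epsilon_Jx^{(2)}$, with $g_0\equiv(-1,0)$ and $J_I\equiv[1\ \ 0]$. Start from $x_0=(-\mu,0)$ and $s_0=\mu$. Then $d_k=0$ for all $k$.

The vector $u=(-\epsilon_J,1,0)$ lies in $\operatorname{null}(\bar J_k)$, so $-u^TW_k\bar u_k=\bar g_k^Tu=\epsilon_g+\epsilon_J$. Since $u^TW_ku\le2$, the Cauchy–Schwarz inequality gives
$$\Delta\bar m_k=\tau\,\bar u_k^TW_k\bar u_k\ge\tfrac12\tau(\epsilon_g+\epsilon_J)^2\qquad\text{for all }k.$$

**Example 2 (the terms $\epsilon_f+\epsilon_c$).** Let $\bar f_0=x^2$, $\bar c_I\equiv-1$, $s_0=1$, and $x_0^2=(\tau\epsilon_f+\epsilon_c)/(2\tau)$. Then $d_k=(-2x_k,0)$ and $\Delta m_k=2\varepsilon_k$. The unit step satisfies (6), so $x_{k+1}=-x_k$ and
$$\Delta\bar m_k=2(\tau\epsilon_f+\epsilon_c)\qquad\text{for all }k.$$

Examples 1 and 2 show that the order $\mathcal E$ in Theorem 1 is sharp. In Example 2 the Lagrangian gradient has norm $2|x_0|$ for every $\mu$, so Assumption 4.3 cannot be omitted from Theorem 3(b).

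**Example 3 (infinitely many inaccurate iterates).** Keep the constraint and $s_0$ of Example 2. Let $\bar f_0$ be periodic with a 1-Lipschitz derivative that takes values in $[-1,\frac12\epsilon_g]$ and equals $-1$ on a closed interval of length 2 in each period. With a period of order $1/\epsilon_g$, one can keep $\bar f_0$ bounded independently of $\epsilon_g$.

Let $g_0=\bar f_0'-\epsilon_g$, so that $d_k^x\in[\frac12\epsilon_g,2]$. The relaxation in (6) keeps $\alpha_k$ bounded away from zero. Hence $x_k\to\infty$ in steps of length at most 2, and $\Delta\bar m_k=\tau$ infinitely often, however small the noise.

**Example 4 (decreasing $\mu$ without a test).** Let $\bar f_0=-x^{(1)}+\frac12(x^{(2)})^2$ and $\bar c_I=x^{(1)}$, so that the solution is the origin. Suppose iteration $k$ uses a prescribed barrier parameter $\epsilon_c\pi_k^2$, where $\pi_{k+1}\ge(1-\eta_s)\pi_k>0$ and, for some $K\le\infty$,
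$$\sum_{k\le K}\pi_k\le\min\Big\{\frac18,\ \frac{1-\eta_\phi}2,\ \frac1{\tau|\log(1-\eta_s)|}\Big\}.$$
Start from $s_0=\epsilon_c\pi_0$ and $x_0=(-s_0,1)$. We choose the noise in $c_I$ so that $s_k=\epsilon_c\pi_k$ and $c_k=0$ for all $k\le K$.

If this holds at $k<K$, then (4) gives
$$d_k^s=-\frac{1-\pi_k}{(1+\epsilon_c)\pi_k},\qquad d_k^x=(-s_kd_k^s,\,-x_k^{(2)}),\qquad\alpha:=\alpha_k^{\max}=\frac{\eta_s}{|d_k^s|}\le4\pi_k .$$
Let $c_I$ equal $-\epsilon_c\pi_{k+1}$ at the first trial point. The objective changes by
$$-\eta_ss_k-\alpha(1-\tfrac\alpha2)(x_k^{(2)})^2\le-\eta_\phi\alpha\Delta m_k/\tau .$$
The barrier term and the constraint term of $\phi$ each increase by at most $\epsilon_c$. So (6) holds, and the reset gives $s_{k+1}=\epsilon_c\pi_{k+1}$ and $c_{k+1}=0$.

The points $x_k$ are distinct, and the error at $x_k$ is $|x_k^{(1)}+s_k|\le\sum_{j\le k}s_j\le\epsilon_c$. The noise is therefore admissible. However,
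$$x_k^{(2)}\ge1-4\sum_{j<k}\pi_j\ge\tfrac12\qquad\text{for all }k\le K .$$
Thus a prescribed geometric schedule can keep the iterates away from the solution forever. With a fixed $\mu\ll\epsilon_c$, the same happens for a number of iterations of order $\sqrt{\epsilon_c/\mu}$. Hence no iteration bound can be uniform over all $\mu>0$.

## 6 Conclusion and Future Work

The worst-case noise threshold of the algorithm in [6] has exact order $\epsilon_f+\epsilon_c+\epsilon_g^2+\epsilon_J^2$, uniformly over barrier parameters above a multiple of this quantity. With a barrier update driven by a residual test, the algorithm solves the original problem to an accuracy determined by the noise. That accuracy is linear in the noise under Assumption 4.3 and linear independence.

Two questions remain. We have not shown that the exponent $2/3$ in Theorem 3(b), or the exponent $1/4$ in Theorem 4, is sharp. Also, enforcing Assumption 4.3 requires an upper estimate of $\beta$, and an adaptive choice of $H_k$ with the same guarantee would be useful.

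## Appendix A: Convergence without a Constraint Qualification

Without a rank assumption, the bounds in the first part of [6, Theorem 1] and in [6, Theorem 2] involve step errors that are not controlled by the noise levels. Lemma 4.5 gives an explicit replacement.

**Theorem 4.** *Suppose only Assumptions 2.1 and 4.1 hold. There is a constant $C$ such that, whenever $C\mathcal E^{1/4}\le\gamma\le\sqrt\mu$, Algorithm 1 reaches an iteration $k\le C\gamma^{-4}$ at which $\|\bar J_k^T\bar c_k\|\le C\gamma$ and one of the following holds:*

*(i) $c_k\ne0$, and $w=c_k/\|c_k\|\ge0$ satisfies $\|\bar J_k^Tw\|\le2\gamma$;*

*(ii) $y_{k+1}>0$, $\|\bar c_k\|\le2\gamma$, and $\|\bar g_k+\bar J_k^Ty_{k+1}\|\le2\gamma(1+\|y_{k+1}\|)$.*

*Proof.* For $C\ge1$, all four noise levels are at most $\gamma$. For $C$ large, Lemma 4.5 applies with $t=\gamma^2\min\{1,1/(16\kappa_W^2)\}$. It gives an index $k\lesssim\gamma^{-4}$ with $\|s_k\|\le s_{\sup}$.

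If $\|J_k^Tc_k\|<\gamma\|c_k\|$, then (i) holds. Otherwise $R_k\le t$, so $\|c_k\|\le\gamma$. By (8), $\|S_ky_{k+1}-\mu e\|\le\frac14\mu$ and $\|g_k+J_k^Ty_{k+1}\|\le\frac12\gamma$, which give (ii). In both cases, the bound on $\|\bar J_k^T\bar c_k\|$ follows because $\|\bar J_k\|$ and $\|c_k\|$ are bounded by constants. ∎

For $\mu=\gamma^2$, alternative (ii) gives the KKT conditions of (1) up to $O(\gamma)$, relative to the size of the multiplier. Alternative (i) says that the constraint qualification of Lemma 4.1 nearly fails at $x_k$, as it does near a degenerate feasible point or an infeasible stationary point.
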